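# Differentially Private Data Cubes: Independent Noise Is Asymptotically Optimal at High Cardinality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cuboids of a data cube are redundant, since coarse cuboids are sums of fine ones. Algorithms that publish cuboids under *differential privacy* (DP) exploit this by sharing noise sources, correlating noise, or adapting to the data. We determine what any such algorithm can achieve when the dimensions have many values. We treat the count measure, with neighboring tables that differ by one inserted or deleted row.

Suppose $k$ cuboids are published and every dimension has at least $n$ values. We show that an algorithm with finite-precision output and bounded mean error can be replaced by one that draws a seed and then adds independent noise to each cell. The replacement reproduces, in each cuboid, the error distribution of the original on a large random table. Its parameter $\delta$ is larger by $O(e^\epsilon\sqrt{kh/n})$, where $h$ is logarithmic in the precision and the error bound. Under pure $\epsilon$-DP and for large $n$, we identify the optimal noise as geometric. In particular, the least achievable maximum mean squared error tends to exactly $1/(2\sinh^2(\epsilon/2k))$ as $n\to\infty$. For cuboids of bounded dimensionality, geometric noise nearly attains every trade-off among their mean squared errors once $n$ is polynomial in the size of the workload and in $h$, and exponential in the density of the workload. The exponential dependence is necessary. Finally, for a fixed workload and fixed privacy parameters, a finite list of noise recipes is $(1+\eta)$-optimal for all cardinalities, large or small.

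**Categories and Subject Descriptors:** H.2.7 [**Database Management**]: Database Administration—*Security, integrity, and protection*

**General Terms:** Algorithms, Security, Theory

**Keywords:** data cube, marginals, differential privacy, optimal mechanisms, lower bounds

## 1. INTRODUCTION

A data cube summarizes a *fact table* by a collection of *cuboids*, each of which counts the rows by a subset of the dimensions. For example, a health agency may hold a table with dimensions Region and Diagnosis. It may wish to publish the number of patients for each pair, for each region, for each diagnosis, and in total. Each patient appears once in each of these four cuboids, and differential privacy [8] limits what they may jointly reveal.

The simplest way to publish $k$ cuboids under $\epsilon$-DP is to divide the budget among them and add independent noise to every cell. This looks wasteful. In the example, the first cuboid determines the other three, yet all four are paid for.

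Ding, Winslett, Han, and Li [7] reduced the cost by adding noise to a selected set of cuboids, deriving the others by aggregation, and enforcing consistency by least squares. Later algorithms use unequal budgets [25], optimized linear measurements [17], correlated Gaussian noise [16, 24], or measurements that depend on the data [12].

These methods leave open how small the noise can be. For overlapping cuboids, exact optimality is known within restricted classes, such as algorithms with Gaussian noise [16, 24]. Against all algorithms, general methods determine the error up to logarithmic factors [4, 13, 20]. Exact answers against all algorithms concern a single count [10, 11] or a single histogram [21], where there are no cuboids to trade against each other.

**Contributions.** We determine *the limiting optimal error of every set of cuboids, against all private algorithms, as the cardinalities grow.* The competing algorithm may be biased, data-dependent, and computationally unbounded.

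We first prove a replacement theorem (Theorem 1). Take any algorithm with finite-precision output and bounded mean error. Its error distributions on a random table can be reproduced by noise that ignores the data and, given a seed, is independent across the values of the high-cardinality dimensions. The entire $(\epsilon,\delta)$ privacy curve is nearly preserved. When all dimensions have high cardinality, the additional $\delta$ becomes small once the cardinalities exceed $k$, and the number of rows exceeds the number of cells, by a sufficiently large logarithmic factor.

For pure DP we then find the noise (Theorem 2). At large cardinalities, each such algorithm is dominated, up to a small probability, by a budget split with geometric noise. The domination holds in all cuboids and for all bounded monotone losses at once. It yields the exact limiting region of achievable mean squared errors (Theorem 3). This solves, in the limit and over all algorithms, both optimization problems of [7].

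We also identify what governs the required cardinality. It is the *density* of the workload, the largest number of cuboids per dimension on a subset of the dimensions. For cuboids of bounded dimensionality, our sufficient cardinality is exponential in the density and polynomial in the other parameters. When the cardinalities are subexponential in the density, correlated noise does better by an unbounded factor (Theorem 4).

Finally, we allow arbitrary cardinalities. For a fixed workload and fixed $\epsilon,\delta,\eta$, finitely many noise recipes suffice to come within a factor $1+\eta$ of the least maximum mean squared error (Theorem 5). The proof of this last result is not constructive.

**Organization.** Section 2 gives definitions. Section 3 presents the replacement theorem. Section 4 treats pure DP, and Section 5 treats arbitrary cardinalities. Section 6 discusses consistency and limitations, and Section 7 reviews related work. All proofs are in the Appendix.

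## 2. BACKGROUND AND PROBLEM

### *Data Cubes*

A fact table $T$ is a finite multiset of rows from $A_1\times\dots\times A_d$. The *cardinality* of dimension $i$ is $|A_i|$. We identify a cuboid with its set of dimensions $C\subseteq[d]$. A *cell* of $C$ assigns a value to each dimension in $C$, and its count is the number of rows with those values.

The *workload* $\mathcal L$ is a set of $k$ distinct cuboids, at least one of them nonempty, with $N$ cells in total. Let $\mathsf c(T)\in\mathbb Z^N$ be the vector of counts. Inserting a row $x$ adds to it a vector $v_x$ with a single one in each cuboid. The *order* and the *density* of $\mathcal L$ are

$$r=\max_{C\in\mathcal L}|C|,\qquad \rho=\max_{\emptyset\ne I\subseteq[d]}\frac{|\{C\in\mathcal L:\emptyset\ne C\subseteq I\}|}{|I|}.$$

EXAMPLE 2.1. *If $\mathcal L$ consists of the grand total, all one-dimensional cuboids, and two-dimensional cuboids that form a forest, then $\rho<2$. For all $r$-dimensional cuboids, $\rho=\binom dr/d$. For the full cube, $\rho=(2^d-1)/d$.*

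### *Differential Privacy*

For distributions $P$ and $Q$, let
$$D_\epsilon(P\|Q)=\sup_E\,\bigl(P(E)-e^\epsilon Q(E)\bigr).$$
Total variation distance is $\mathrm{TV}=D_0$. We write $P+v$ for $P$ shifted by $v$.

*Definition 1.* Two tables are *neighbors* if one arises from the other by inserting a row. An algorithm $\mathcal K$ is $(\epsilon,\delta)$-DP if $D_\epsilon(\mathcal K(T)\|\mathcal K(T'))\le\delta$ for all neighbors $T,T'$, in either order. It is $\epsilon$-DP if $\delta=0$. Throughout, $\epsilon>0$.

The quantity $D_\epsilon$ is jointly convex, does not increase under post-processing, and is unchanged by a common shift. Also,

$$|D_\epsilon(P\|Q)-D_\epsilon(P'\|Q')|\le \mathrm{TV}(P,P')+e^\epsilon\,\mathrm{TV}(Q,Q').\tag{1}$$

### *Problem Description*

An algorithm outputs a vector in $\mathbb R^N$, and its *error* is $\mathcal K(T)-\mathsf c(T)$.

**Measuring Noise.** Let $\sigma_C^2$ be the supremum, over all tables and all cells of $C$, of the mean squared error. For unbiased algorithms this is the variance used in [7]. We pose the two problems of [7] with no restriction on the algorithm.

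*Problem 1.* Minimize $\max_{C\in\mathcal L}\sigma_C^2$ over all private algorithms.

*Problem 2.* Given a threshold $\theta_0>0$ and nonnegative weights on the cuboids, maximize the total weight of the *precise* cuboids, those with $\sigma_C^2\le\theta_0$.

Our statements about whole error distributions use one regularity condition.

*Definition 2.* An algorithm is *$h$-bounded* if there are $B>0$ and an integer $s\ge1$, with $1+\ln(1+2Bs)\le h$, such that its outputs are multiples of $1/s$ and every cell has mean absolute error at most $B$ on every table.

Rounding makes any algorithm with finite $\max_C\sigma_C^2$ bounded in this sense, so the condition does not restrict Problems 1 and 2.

**The Random Table.** Let $T_M$ be a table whose size is uniform on $\{M+1,\dots,2M\}$ and whose rows are independent and uniform. Expected loss on $T_M$ is a lower bound on worst-case expected loss.

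## 3. REPLACING AN ALGORITHM BY INDEPENDENT NOISE

### *Local Algorithms*

Divide the dimensions into *wide* and *narrow* ones. Let every wide dimension have cardinality at least $n\ge2$. Let $q$ be the product of the narrow cardinalities, with $q=1$ if there are none. Write a row as $x=(u,y)$, with wide part $u$ and narrow part $y$.

The cuboids of $\mathcal L$ whose set of wide dimensions is $S$ form the *group* $S$. A *block* of this group consists of all cells of its cuboids that have given values on $S$. The row $(u,y)$ changes one block in each group, and the change depends only on $y$. Let $w(y)$ be the concatenation of these changes over the groups. If all dimensions are wide, groups are cuboids, blocks are cells, and $w=(1,\dots,1)$.

*Definition 3.* A *recipe* is a random tuple $(p_S)$ containing one discrete noise distribution for the blocks of each group. Its *local algorithm* draws the tuple, which we call the *seed*, and adds an independent sample of $p_S$ to every block of group $S$. The recipe is *$(\epsilon,\delta)$-safe* if, with $P=\bigotimes_S p_S$,

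$$\mathrm E\,D_\epsilon\bigl(P\,\|\,P\pm w(y)\bigr)\le\delta\quad\text{for every $y$ and both signs.}$$

A safe recipe gives an $(\epsilon,\delta)$-DP algorithm. Indeed, given the seed, the blocks that a row does not touch are independent of those it touches, and we can average over the seed by convexity. A recipe does not refer to the wide cardinalities.

EXAMPLE 3.1. *Let* Region *and* Diagnosis *be wide and* Sex *narrow, with two values. The full cube has eight cuboids in four groups. One group consists of* {Region} *and* {Region, Sex}*. Each of its blocks holds three cells: the total of one region and its two parts. A local algorithm may correlate these three cells, for instance by computing the first from the other two. Given the seed, it does not correlate them with any other cell.*

### *The Replacement Theorem*

**THEOREM 1.** *Let $\mathcal K$ be $h$-bounded, let $M\ge1$, and put*
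$$\xi=2\sqrt{qh}\left(\sqrt{k/n}+\sqrt{N/M}\right).$$
*There is a recipe with the following properties.*

*(i) For each group $S$, the noise that it adds to a block of $S$ is distributed exactly as the error of $\mathcal K$, on input $T_M$, in a uniformly random block of $S$.*

*(ii) For every pair $(\epsilon,\delta)$ such that $\mathcal K$ is $(\epsilon,\delta)$-DP, the recipe is $(\epsilon,\delta+e^\epsilon\xi)$-safe.*

By (i), the local algorithm is at least as accurate as $\mathcal K$ in the worst case, in every cuboid and for every nonnegative loss on the error of a cell.

The proof has two steps. The first removes the dependence on the data. Let $Z=\mathcal K(T_M)-\mathsf c(T_M)$, and let $\mu$ be its law. The vector $Z$ has entropy at most $Nh$, so it says little about any one of many independent rows.

**LEMMA 1.** *If $\mathcal K$ is $h$-bounded and $(\epsilon,\delta)$-DP, then for every $y$ and both signs,*
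$$\mathrm E_u\,D_\epsilon\bigl(\mu\,\|\,\mu\pm v_{(u,y)}\bigr)\le\delta+2e^\epsilon\sqrt{qNh/M},\tag{2}$$
*where $u$ is uniform.*

The second step removes the correlations. Fix an integer $m$ with $1\le m\le n/2$. Label the values of each wide dimension $1,2,\dots$ in an independent, uniformly random order, and call these labelings $\pi$. Choose $t$ uniformly from $\{0,\dots,n-m-1\}$. Both choices are independent of $Z$.

A block is a *grid block* if all its labels are at most $m$. It is a *pinned block* if all its labels are at most $m+t$ and at least one exceeds $m$. Let $\omega$ consist of $\pi$, $t$, and the errors of the pinned blocks. Let $P_\omega$ be the conditional law of the errors of the grid blocks, and let $\bar P_\omega$ be the product of its block marginals.

**LEMMA 2.** *Let $\mathcal K$ be $h$-bounded.*

*(a) $\mathrm E\,\mathrm{TV}(P_\omega,\bar P_\omega)\le\sqrt{kqh\,m^{r+1}/n}$.*

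*(b) Suppose $\mathcal K$ is $(\epsilon,\delta)$-DP. Specify a row $x$ by its narrow part and by labels in $[m]$ for its wide part. Then $\mathrm E\,D_\epsilon(P_\omega\|P_\omega\pm v_x)$ is at most the right side of (2), where $v_x$ is restricted to the grid blocks.*

Thus revealing the pinned errors makes the grid errors nearly independent. It costs no privacy for a row in the grid, because such a row lies in no pinned block.

## 4. OPTIMAL NOISE UNDER PURE PRIVACY

In Sections 4.1 and 4.2, all dimensions are wide, with cardinality at least $n$.

### 4.1 Geometric Noise Dominates

For $\alpha,\beta>0$, let $\mathrm{Geo}(\alpha,\beta)$ be the distribution on the integers with mass proportional to $e^{\alpha j}$ for $j\le0$ and to $e^{-\beta j}$ for $j\ge0$. The symmetric case $\mathrm{Geo}(\alpha,\alpha)$ is the noise of [10]. Its variance is

$$V(\alpha)=\frac1{2\sinh^2(\alpha/2)},\qquad\text{and}\qquad \frac2{\alpha^2}-\frac16\le V(\alpha)\le\frac2{\alpha^2}.$$

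*Definition 4.* A *geometric algorithm* draws a seed $(\alpha_C,\beta_C,\gamma_C)_{C\in\mathcal L}$, independently of the data, such that $\sum_C\alpha_C\le\epsilon$ and $\sum_C\beta_C\le\epsilon$. To each cell of $C$ it adds the real offset $\gamma_C$ and an independent sample of $\mathrm{Geo}(\alpha_C,\beta_C)$.

Inserting a row multiplies the probability of an output, given the seed, by a factor between $e^{-\sum\alpha_C}$ and $e^{\sum\beta_C}$. Hence geometric algorithms are $\epsilon$-DP. Skew, offsets, and random seeds let us treat asymmetric and nonconvex losses. Squared error will not need them.

For $0<\tau<1/2$, put $c_\epsilon=729(1+e^\epsilon)^2/(1-e^{-\epsilon})^4$ and

$$n_0(\tau,h)=c_\epsilon\,kh\,\tau^{-10}\cdot\min\left\{\tau^{-2k},\ (2d\,\tau^{-\rho})^{r+1}\right\}.\tag{3}$$

**THEOREM 2.** *Let $\mathcal K$ be $h$-bounded and $\epsilon$-DP. Suppose $n\ge n_0(\tau,h)$ and $M\ge c_\epsilon Nh\,\tau^{-2k-4}$. Let $Z_C$ be the error of $\mathcal K$, on input $T_M$, in a uniformly random cell of $C$. There is one geometric algorithm such that, for every $C\in\mathcal L$, its error in a cell of $C$ can be coupled with $Z_C$ so as to lie between $0$ and $Z_C$ with probability at least $1-6\tau$.*

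In particular, let $\ell:\mathbb R\to[0,1]$ be any loss that does not decrease as the error moves away from zero. In every cuboid, the expected loss of the geometric algorithm exceeds the worst-case expected loss of $\mathcal K$ by at most $6\tau$.

The main difficulty is that pure privacy is decided by rare events. A row uses its whole budget only when the errors of all its $k$ cells point the same way, and this is far less likely than the approximation error in Lemma 2. We therefore test all rows of the grid together. The test needs only a second-moment bound on the weighted number of such aligned rows, and this is where the density enters. The test bounds the sum of the budgets spent in the $k$ cells. The next lemma turns the budget of a cell into a bound on its error.

**LEMMA 3.** *Let $Y$ be a real random variable, with $F(z)=\Pr[Y\le z]$ and $\bar F(z)=\Pr[Y\ge z]$. Let $0<\alpha,\beta<\infty$ satisfy*
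$$F(z)\le e^\alpha F(z-1)\ \text{ whenever }F(z)\ge\tau,\qquad \bar F(z)\le e^\beta\bar F(z+1)\ \text{ whenever }\bar F(z)\ge\tau.$$
*Then $Y$ can be coupled with $J\sim\mathrm{Geo}(\alpha,\beta)$ and a random offset $\gamma$ independent of $J$, so that $J+\gamma$ lies between $0$ and $Y$ with probability at least $1-2\tau$.*

### 4.2 Solving the Two Problems

**THEOREM 3.** *There is a constant $c'_\epsilon$, depending only on $\epsilon$, for which the following holds. Let $\mathcal K$ be any $\epsilon$-DP algorithm with $\sigma_C\le\sigma$ for all $C$. If $n\ge n_0(\tau,h)$ for $h=1+\ln(1+4(\sigma+1)/\tau)$, then there are $\epsilon_C>0$ with $\sum_C\epsilon_C=\epsilon$ such that*
$$\sigma_C^2\ge(1-c'_\epsilon\sqrt\tau)\,V(\epsilon_C)\quad\text{for every }C\in\mathcal L.$$
*Conversely, for every such split and all cardinalities, independent $\mathrm{Geo}(\epsilon_C,\epsilon_C)$ noise is $\epsilon$-DP and has $\sigma_C^2=V(\epsilon_C)$.*

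**COROLLARY 1.** *Fix $\mathcal L$ and $\epsilon$, and require $\epsilon$-DP.*

*(i) The optimum of Problem 1 tends to $V(\epsilon/k)$ as $n\to\infty$.*

*(ii) Fix $\theta_0$. For all sufficiently large $n$, an optimal solution of Problem 2 divides the budget equally among the $\min\{k,\lfloor\epsilon/V^{-1}(\theta_0)\rfloor\}$ heaviest cuboids and adds geometric noise to them.*

The baseline $\mathcal K_{\mathsf{all}}$ of [7] has variance $2k^2/\epsilon^2$. It is therefore within an additive $1/6$ of the limiting optimum, for every workload and every $\epsilon$.

EXAMPLE 4.1. *Take the full cube on* Region *and* Diagnosis*, with $\epsilon=1$. Laplace noise on each of the four cuboids has variance $32$. The least maximum mean squared error of any algorithm tends to $V(1/4)\approx31.83$ as both cardinalities grow. For $\theta_0=10$ and large cardinalities, two cuboids can be precise and three cannot, since $V(1/2)\approx7.84$ and $V(1/3)\approx17.83$.*

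### 4.3 How Large Must the Cardinalities Be?

For fixed $r$, $\epsilon$, and $\tau$, formula (3) gives $\ln n_0=O(\rho+\ln(2kdh))$. For the forest workloads of Example 2.1, polynomial cardinalities therefore suffice. The term $\rho$ cannot be removed.

**THEOREM 4.** *Let $\epsilon\le1$, and let every cardinality be at most $n$, where $n\ge2$. There is an $\epsilon$-DP algorithm, with all $\sigma_C$ finite, that has the following property. For every split $\sum_C\epsilon_C=\epsilon$, some cuboid satisfies*
$$\sigma_C^2\le\frac{1280\ln n}{\rho}\,V(\epsilon_C).$$

So a lower bound of the form $\sigma_C^2\ge V(\epsilon_C)/2$ for all $C$ requires $\ln n=\Omega(\rho)$. For all $r$-dimensional cuboids with fixed $r\ge2$ and polynomially bounded $h$, both the necessary and the sufficient value of $\ln n$ are of order $d^{r-1}$.

## 5. ARBITRARY CARDINALITIES

Along narrow dimensions, sharing noise can help, and we do not have a closed form for the optimum. Nevertheless, sharing within blocks of bounded size is always enough.

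**THEOREM 5.** *Fix $d$, the family $\mathcal L$ of subsets of $[d]$, and $\epsilon>0$, $0\le\delta<1$, $\eta>0$. There is a finite list of $(\epsilon,\delta)$-safe recipes, each with finitely many possible seeds, such that the following holds. For every choice of the $d$ cardinalities, some recipe in the list applies, and its local algorithm is within a factor $1+\eta$ of the optimum of Problem 1 over all $(\epsilon,\delta)$-DP algorithms.*

Each entry of the list specifies which dimensions are narrow and what their cardinalities are. To publish a cube, one computes its counts and draws one sample per block from a fixed finite collection of distributions.

## 6. DISCUSSION

### 6.1 Consistency

Apply weighted least squares to the output of the independent geometric noise in Theorem 3, as suggested in [7]. The result is a consistent real-valued cube. By the Gauss–Markov theorem, no variance increases. Hence the limiting region of Theorem 3 is the same whether or not consistency is required. At high cardinality, consistency neither costs accuracy nor improves the optimum.

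### 6.2 Scope and Open Questions

The constants in (3) are large and have not been optimized. The experiments of [7] use hundreds of cuboids and cardinalities of at most 16. They lie far below our thresholds, so the gains reported there do not conflict with our results.

Our lower bounds use tables with many rows per published cell, and they do not exclude gains on sparse tables. Neighbors that differ by replacing a row are not covered.

For workloads of unbounded order, Theorems 3 and 4 leave a gap. For the full cube, the critical value of $\ln n$ lies between $\Omega(2^d/d)$ and $O(2^d)$. Theorem 5 uses compactness and gives no bound on the length of its list. Closing the gap and making the list effective remain open.

## 7. RELATED WORK

Barak et al. [3] introduced the private release of consistent marginals. Ding et al. [7] posed the two objectives studied here and optimized them over sets of noise sources. Yaroslavtsev et al. [25] and McKenna et al. [17] enlarged the class of strategies. Xiao et al. [24] and Lebeda, Nikolov, and Tang [16] found exactly optimal Gaussian factorization mechanisms for marginals. The formulas in [16] show that, within that class, the gain over independent noise fades as cardinalities grow. Theorem 1 establishes this phenomenon without assuming Gaussian, unbiased, or data-independent noise.

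Ghosh, Roughgarden, and Sundararajan [10] and Gupte and Sundararajan [11] proved that geometric noise is optimal for one count. Geng and Viswanath [9] treated one real-valued query, and Padakandla et al. [21] treated one histogram. Brenner and Nissim [6] showed that the universal optimality of [10] fails for several counts. Theorem 2 is compatible with this: it is asymptotic, and its geometric algorithm may depend on the competitor. Optimal composition theorems [15] compute the privacy of mechanisms that are run separately. They do not say whether running them separately is best.

Hardt and Talwar [13], Bhaskara et al. [4], and Nikolov et al. [20] approximate the optimal error of general linear workloads. A reduction to data-independent noise appears in [4], and Lemma 1 is an entropy version with an explicit table size. Theorem 4 uses the known fact that pure privacy can cost as little as the square root of the logarithm of the domain size [13]. We derive the form that we need from an inequality of McMullen [18] and Vitale [23].

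Lemma 2(a) is a finite entropy form of the conditional independence behind the theorem of Aldous [1] and Hoover [14]. Revealing a random number of variables to remove correlations is the pinning method of Montanari [19] and Raghavendra and Tan [22]. Maximum density plays the same role in our second-moment bound as in subgraph thresholds [5]. The quantile recursion in Lemma 3 is related to the canonical noise distributions of Awan and Vadhan [2].

## 8. CONCLUSIONS

For a fixed set of cuboids, correlating noise across high-cardinality dimensions gives a vanishing advantage. Under pure privacy, dividing the budget and adding geometric noise is exactly optimal in the limit. For cuboids of bounded dimensionality, the density of the workload governs when this limit is approached. Methods that share noise sources thus owe their worst-case gains to dimensions whose cardinalities are small relative to the workload.

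## APPENDIX: Proofs

Entropies are in nats. We use Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$.

An integer random variable with mean absolute value at most $b$ has entropy at most $1+\ln(1+2b)$. To see this, bound its entropy by its cross-entropy with the distribution proportional to $e^{-|j|/b}$, whose normalizing sum is at most $1+2b$. Hence, for an $h$-bounded algorithm, every coordinate of $Z$ has entropy at most $h$.

**Proof of Lemma 1.** Let $R_1,R_2,\dots$ be the rows of $T_M$. The first $M$ rows are independent, and by symmetry each has the same mutual information with $Z$. Therefore
$$M\cdot I(R_1;Z)\le I(R_1,\dots,R_M;Z)\le H(Z)\le Nh.$$
Let $\mu_x$ be the law of $Z$ given $R_1=x$. By Pinsker's inequality, $\mathrm E_x\mathrm{TV}(\mu_x,\mu)^2\le Nh/(2M)$. Each narrow part $y$ has probability $1/q$, so
$$\mathrm E_u\,\mathrm{TV}(\mu_{(u,y)},\mu)\le\sqrt{qNh/(2M)}.$$

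Let $T'$ be $T_M$ without its first row, and let $\mu'$ be the law of $\mathcal K(T')-\mathsf c(T')$. The table $T'$ is independent of $R_1$, and its size is uniform on $\{M,\dots,2M-1\}$. Thus $\mathrm{TV}(\mu',\mu)\le1/M$.

Given $R_1=x$, we have $\mathsf c(T_M)=\mathsf c(T')+v_x$. Subtract this vector from both $\mathcal K(T_M)$ and $\mathcal K(T')$, apply privacy, and average over $T'$. This gives
$$D_\epsilon(\mu_x\|\mu'-v_x)\le\delta,\qquad D_\epsilon(\mu'-v_x\|\mu_x)\le\delta.$$
By (1) and shift invariance, both quantities $D_\epsilon(\mu\|\mu\pm v_x)$ are at most $\delta+e^\epsilon(\mathrm{TV}(\mu_x,\mu)+1/M)$. Average over $u$ and use $1/M\le\sqrt{qNh/M}$. □

**Proof of Lemma 2.**

*(a) Near independence.* We name blocks by their labels, and all entropies are conditional on $\pi$. Let $\ell_S$ be the number of cells in a block of group $S$. Each cuboid contributes at most $q$ cells to a block, so $\sum_S\ell_S\le kq$.

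Fix a block $a$ of group $S$ and an integer $0\le j\le n-1$. In each wide dimension choose $j$ *reference labels*, avoiding the label of $a$ if the dimension belongs to $S$. Let $\mathcal R$ be the set of blocks, from all groups, such that

- each of their labels is either the label of $a$ in that dimension or a reference label, and
- at least one of their labels is a reference label.

Put $e_S(j)=H(Z_a\mid Z_{\mathcal R})$. Because $\pi$ is uniform, this number does not depend on $a$ or on the choice of reference labels. It lies in $[0,\ell_Sh]$.

Now fix $t$. Order the grid blocks so that $|S|$ does not increase along the order. Let $a$ be a grid block of group $S$. With reference labels $m+1,\dots,m+t$, every block of $\mathcal R$ is pinned. Hence
$$H(Z_a\mid\text{pinned blocks})\le e_S(t).$$

Every pinned block has a label that it does not share with $a$. The same holds for every earlier grid block. Otherwise its group would be a subset of $S$ of size at least $|S|$, and the block would be $a$ itself. All these blocks have labels in $[m+t]$. Since $m+t\le n-1$, we can choose $m+t$ reference labels in each dimension that include every label of $[m+t]$ other than that of $a$. The resulting set $\mathcal R$ contains all pinned and all earlier blocks. Hence
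$$H(Z_a\mid\text{pinned blocks, earlier grid blocks})\ge e_S(t+m).$$

By the chain rule, the expected value of $\mathrm{KL}(P_\omega\|\bar P_\omega)$ given $t$ is the sum, over grid blocks $a$, of the difference between these two conditional entropies. Group $S$ has at most $m^r$ grid blocks. Moreover, by telescoping,
$$\sum_{t=0}^{n-m-1}\bigl(e_S(t)-e_S(t+m)\bigr)\le m\,\ell_Sh.$$
Averaging over $t$ gives
$$\mathrm E\,\mathrm{KL}(P_\omega\|\bar P_\omega)\le\frac{m^{r+1}kqh}{n-m}\le\frac{2m^{r+1}kqh}{n}.$$
Pinsker's and Jensen's inequalities prove (a).

*(b) Privacy.* Fix $\pi$ and $t$. The vector $v_x$ vanishes on the pinned blocks. Restrict $\mu$ and $\mu\pm v_x$ to the pinned and grid blocks. The two restrictions have the same marginal on the pinned blocks.

For discrete laws, $D_\epsilon(P\|Q)=\sum_z(P(z)-e^\epsilon Q(z))_+$. So the divergence of the two restrictions equals the average of $D_\epsilon(P_\omega\|P_\omega\pm v_x)$ over the pinned errors. By post-processing, it is at most $D_\epsilon(\mu\|\mu\pm v_x)$. When $\pi$ is random, the wide part of $x$ is uniform, and Lemma 1 applies. □

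**Proof of Theorem 1.** Use Lemma 2 with $m=1$. The grid then has one block in each group. Let $p_S$ be the marginal of $P_\omega$ on the block of group $S$, so that $\bigotimes_Sp_S=\bar P_\omega$. The random choice of $\omega$ defines a recipe, which does not depend on the table to be published.

The grid block of $S$ is a uniformly random block, chosen independently of $Z$. Averaging its conditional law over $\omega$ proves (i). By (1) and Lemma 2,
$$\mathrm E\,D_\epsilon\bigl(\bar P_\omega\|\bar P_\omega\pm w(y)\bigr)\le\delta+2e^\epsilon\sqrt{qNh/M}+(1+e^\epsilon)\sqrt{kqh/n}\le\delta+e^\epsilon\xi.$$
The construction does not involve $\epsilon$ or $\delta$, which proves (ii). □

**Proof of Lemma 3.** Let $Q(u)=\min\{z:F(z)\ge u\}$ for $0<u<1$, and let
$$g(u)=\min\{e^\alpha u,\ 1-e^{-\beta}(1-u)\}.$$
The map $g$ is an increasing bijection of $(0,1)$ with $g(u)>u$. It has slope $e^\alpha$ to the left of a point $u_*$ and slope $e^{-\beta}$ to the right.

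We claim that
$$Q(g(u))\ge Q(u)+1\quad\text{whenever }u,g(u)\in[\tau,1-\tau].\tag{4}$$
Let $z=Q(g(u))$, so $F(z)\ge g(u)\ge\tau$. Suppose that $F(z-1)<u$. The first hypothesis gives $F(z)<e^\alpha u$. Also $\Pr[Y>z-1]>1-u\ge\tau$. Applying the second hypothesis at points decreasing to $z-1$ gives $\Pr[Y>z]>e^{-\beta}(1-u)$. Together these inequalities say that $F(z)<g(u)$, a contradiction. So $F(z-1)\ge u$, which proves (4).

Let $I_0=[u_*,g(u_*))$. The intervals $g^j(I_0)$, for $j\in\mathbb Z$, partition $(0,1)$. On $I_0$, the iterate $g^j$ is affine, with slope $e^{-\beta j}$ for $j\ge0$ and $e^{\alpha j}$ for $j\le0$. Take $U_0$ uniform on $I_0$ and, independently, $J\sim\mathrm{Geo}(\alpha,\beta)$. Then $U=g^J(U_0)$ is uniform on $(0,1)$, and we may set $Y=Q(U)$.

Given $U_0$, the integers $j$ with $g^j(U_0)\in[\tau,1-\tau]$ form a finite interval. On this interval, (4) shows that $\psi(j)=Q(g^j(U_0))$ increases by at least one at each step. Define $\gamma$ as follows.

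- If $j_0$ is the first index with $\psi(j_0)\ge0$, put $\gamma=\min\{1,\psi(j_0)\}-j_0$.
- If all values are negative and $j_1$ is the last index, put $\gamma=-j_1$.
- If the interval is empty, put $\gamma=0$.

In each case, $j+\gamma$ lies between $0$ and $\psi(j)$ throughout the interval. For indices below $j_0$ in the first case, this follows from $\psi(j_0-1)\le\min\{0,\psi(j_0)-1\}=j_0-1+\gamma$.

The offset depends only on $U_0$, so it is independent of $J$. Finally, $U\in[\tau,1-\tau]$ with probability $1-2\tau$. □

**Proof of Theorem 2.**

*Parameters.* Put $\theta=1-e^{-\epsilon}$. If the minimum in (3) is attained by its first term, let $m=1$ and $\Gamma=\tau^{-k}$. Otherwise let $m=\lceil d\tau^{-\rho}\rceil$ and $\Gamma=3/\tau$. Let $\Lambda=3\Gamma/(\tau^2\theta)$. In both cases $n\ge2m$ and
$$n\ge\frac{81(1+e^\epsilon)^2\,kh\,m^{r+1}\,\Gamma^2}{\tau^8\theta^4}.$$

Apply Lemma 2 with this $m$. Let $\Delta_\omega$ be the average of $D_\epsilon(P_\omega\|P_\omega+v_x)$ over $x\in[m]^d$. The assumptions on $n$ and $M$ show that
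$$\frac\Gamma\Lambda,\qquad(1+e^\epsilon)\Lambda\,\mathrm E\,\mathrm{TV}(P_\omega,\bar P_\omega),\qquad\tau^{-k}\,\mathrm E\,\Delta_\omega\qquad\text{are each at most }\frac{\tau^2\theta}3.\tag{5}$$

*The budget of a cell.* Fix $\omega$. For a grid cell $a$, let $F_a(z)$ and $\bar F_a(z)$ be the conditional probabilities of $Z_a\le z$ and $Z_a\ge z$. Define
$$\alpha_a=\max_{z:F_a(z)\ge\tau}\ln\frac{F_a(z)}{F_a(z-1)},\qquad\beta_a=\max_{z:\bar F_a(z)\ge\tau}\ln\frac{\bar F_a(z)}{\bar F_a(z+1)}.$$
These numbers lie in $(0,\infty]$. The first maximum is attained because $Z_a$ lies on a lattice, the logarithm is positive at the least admissible $z$, and it tends to zero as $z\to\infty$. The second is symmetric. Let $z_a$ attain the first maximum.

Call a row $x\in[m]^d$ *bad* if $\sum_{a\ni x}\alpha_a>(1+\tau)\epsilon$, where the sum is over the $k$ cells containing $x$. Let $b_\omega$ be the fraction of bad rows. We will show that $\mathrm E\,b_\omega\le\tau$.

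*Testing all rows together.* Call a cell *low* if $Z_a\le z_a$, and *very low* if $Z_a\le z_a-1$. Put
$$W=\frac1{m^d}\sum_{x\text{ bad}}\ \prod_{a\ni x}\frac{\mathbf 1[a\text{ low}]}{F_a(z_a)},\qquad W'=\frac1{m^d}\sum_{x\text{ bad}}\ \prod_{a\ni x}\frac{\mathbf 1[a\text{ very low}]}{F_a(z_a)},$$
and let $\phi=\mathbf 1[W\le\Lambda]$. Then $0\le\phi W'\le\phi W\le\Lambda$.

Suppose all cells of $x$ are low. Subtracting $v_x$ from the error makes them very low. It does not change which cells of the grid are low, so it changes neither $W$ nor $\phi$. Therefore
$$P_\omega[\phi=1,\ \text{all cells of $x$ low}]\le e^\epsilon P_\omega[\phi=1,\ \text{all cells of $x$ very low}]+D_\epsilon(P_\omega-v_x\|P_\omega).$$
The last term equals $D_\epsilon(P_\omega\|P_\omega+v_x)$. Multiply by $m^{-d}\prod_{a\ni x}F_a(z_a)^{-1}$, which is at most $m^{-d}\tau^{-k}$, and sum over the bad rows. This gives
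$$\mathrm E_{P_\omega}[\phi W]\le e^\epsilon\,\mathrm E_{P_\omega}[\phi W']+\tau^{-k}\Delta_\omega.\tag{6}$$

*Moments under the product law.* Under $\bar P_\omega$, we have $\mathrm EW=b_\omega$ and $\mathrm EW'\le e^{-(1+\tau)\epsilon}b_\omega$.

We also have $\mathrm EW^2\le\Gamma$. Indeed, two rows that agree on exactly the dimensions $I$ share at most $\min\{k,1+\rho|I|\}$ cells. Each shared cell contributes a factor of at most $1/\tau$ to the expected product of their terms, and each other cell contributes one. This gives the bound $\tau^{-k}$ when $m=1$. For two independent uniform rows of the grid, each dimension belongs to $I$ independently with probability $1/m$. So, for the other choice of $m$,
$$\mathrm EW^2\le\tau^{-1}\left(1+\tau^{-\rho}/m\right)^d\le3/\tau.$$
It follows that $\mathrm E_{\bar P_\omega}[\phi W]\ge b_\omega-\Gamma/\Lambda$.

Passing from $P_\omega$ to $\bar P_\omega$ changes each expectation in (6) by at most $\Lambda\,\mathrm{TV}(P_\omega,\bar P_\omega)$. Hence
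$$(1-e^{-\tau\epsilon})\,b_\omega\le\frac\Gamma\Lambda+(1+e^\epsilon)\Lambda\,\mathrm{TV}(P_\omega,\bar P_\omega)+\tau^{-k}\Delta_\omega.$$
By concavity, $1-e^{-\tau\epsilon}\ge\tau\theta$. Now (5) gives $\mathrm E\,b_\omega\le\tau$. Lemma 2(b) holds for both signs, so the same argument applied to $-Z$ gives the same bound for the sums $\sum_{a\ni x}\beta_a$.

*The geometric algorithm.* Draw $\omega$ and a uniform row $x\in[m]^d$. With probability at least $1-2\tau$, both sums of budgets are at most $(1+\tau)\epsilon$. In that case, for each cuboid $C$, let $a$ be its cell containing $x$, and set
$$\alpha_C=\frac{\alpha_a}{1+\tau},\qquad\beta_C=\frac{\beta_a}{1+\tau}.$$
Draw $\gamma_C$ as in Lemma 3, applied to the conditional law of $Z_a$ with parameters $\alpha_a,\beta_a$. In the remaining case, set $\alpha_C=\beta_C=\epsilon/k$ and $\gamma_C=0$. This defines a valid seed.

A sample of $\mathrm{Geo}(\alpha,\beta)$ is the difference of two independent one-sided geometric variables. For $0<\lambda\le1$ and $j\ge0$,
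$$(1-e^{-\lambda\alpha})e^{-\lambda\alpha j}\ge\lambda(1-e^{-\alpha})e^{-\alpha j}.$$
So dividing both parameters by $1+\tau$ changes the law by at most $1-(1+\tau)^{-2}\le2\tau$ in total variation.

Unconditionally, $Z_a$ has the law of $Z_C$. The coupling can fail because a sum of budgets is too large, because of Lemma 3, or because of the rescaling. Each has probability at most $2\tau$. □

**Proof of Theorem 3.** The converse follows from Definition 4. For the lower bound, we may assume that $\tau$ is small in terms of $\epsilon$, since otherwise a large $c'_\epsilon$ makes the claim trivial.

Round the outputs to multiples of $1/\lceil1/\tau\rceil$. The rounded algorithm is $\epsilon$-DP and $h$-bounded, and its root mean squared error in $C$ is at most $\sigma_C+\tau/2$. Apply Theorem 2 to it with $M$ large enough.

Fix $C$ and condition on the seed. Let $X=J+\gamma_C$ be the geometric error, and let $\zeta=(\alpha_C+\beta_C)/2$. The function $V(\alpha)=2\sum_{j\ge1}je^{-j\alpha}$ is decreasing and convex. So the variance $\nu$ of $J$ satisfies
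$$\nu=\frac{V(\alpha_C)+V(\beta_C)}2\ge V(\zeta)\ge V(\epsilon).$$

A one-sided geometric variable with variance $v$ has fourth cumulant $v+6v^2$. Hence the fourth central moment of $J$ is at most $\nu+9\nu^2\le\kappa\nu^2$, where $\kappa=9+1/V(\epsilon)$. The triangle inequality in $L^4$ gives
$$\|X\|_4\le\kappa^{1/4}\bigl(\sqrt\nu+|\mathrm EX|\bigr)\le\sqrt2\,\kappa^{1/4}\|X\|_2.$$

Let $f$ be the probability, given the seed, that the coupling fails. By Cauchy–Schwarz, the failure event contributes at most $2\sqrt{\kappa f}\,\mathrm EX^2$ to $\mathrm EX^2$. Outside that event, $|Z_C|\ge|X|$. Thus
$$\mathrm E[Z_C^2\mid\text{seed}]\ge G\,V(\zeta),\qquad G=\bigl(1-2\sqrt{\kappa f}\bigr)_+.$$

Now average over the seed. Put $\epsilon_C=\mathrm E\zeta$, so that $\sum_C\epsilon_C\le\epsilon$. Put $\bar G=\mathrm EG$. Since $\mathrm Ef\le6\tau$, we have $\bar G\ge1-2\sqrt{6\kappa\tau}\ge1/2$. Jensen's inequality with weights $G$ gives
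$$\mathrm EZ_C^2\ge\bar G\,V\bigl(\mathrm E[G\zeta]/\bar G\bigr)\ge\bar G\,V(\epsilon_C/\bar G).$$
The derivative of $\ln V$ with respect to $\ln\alpha$ is $-\alpha\coth(\alpha/2)\ge-(2+\alpha)$, and $\epsilon_C/\bar G\le2\epsilon$. Therefore
$$(\sigma_C+\tau/2)^2\ge\mathrm EZ_C^2\ge\bar G^{\,3+2\epsilon}\,V(\epsilon_C).$$
Since $V(\epsilon_C)\ge V(\epsilon)$, this proves the claim with a constant depending only on $\epsilon$. Increasing the $\epsilon_C$ until they sum to $\epsilon$ preserves it. □

**Proof of Corollary 1.** For (i), the equal split attains $V(\epsilon/k)$, so we need only consider algorithms with $\sigma^2\le V(\epsilon/k)$. Every split has some $\epsilon_C\le\epsilon/k$. Apply Theorem 3 and let $\tau\to0$.

For (ii), any $j$ cuboids can be made precise if $V(\epsilon/j)\le\theta_0$. If $V(\epsilon/j)>\theta_0$, apply (i) to each of the finitely many sets of $j$ cuboids. For large $n$, none of these sets can be precise. The proofs above also cover a set consisting of the grand total alone, with $r=\rho=0$. □

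**Proof of Theorem 4.** We use the following inequality [18, 23]. If $\mathcal P\subset\mathbb R^p$ is compact and convex and $g$ is a standard Gaussian vector, then
$$(2\pi)^{-p/2}\int e^{-\operatorname{dist}(z,\mathcal P)^2/2}\,dz\le\exp\Bigl(\mathrm E\max_{y\in\mathcal P}\langle g,y\rangle\Bigr).\tag{7}$$

Let $I$ attain the density, and consider the $k'=\rho|I|$ nonempty cuboids of $\mathcal L$ contained in $I$. Restrict the vectors $v_x$ to their $p$ cells. There are at most $n^{|I|}$ distinct restrictions, each of length $\sqrt{k'}$. Let $\mathcal P$ be the convex hull of the vectors $\pm v_x$. The usual bound on a maximum of Gaussians gives
$$\mathrm E\max_{y\in\mathcal P}\langle g,y\rangle\le R:=\sqrt{2k'\ln(2n^{|I|})},\qquad R\ge1.$$

Put $\epsilon'=\epsilon/2$ and $b=4R/\epsilon'$. Add to these cells a noise vector with density proportional to
$$f(z)=\sup_{(t_x)}\ \exp\Bigl(-\frac{\|z-\sum_xt_xv_x\|_2^2}{2b^2}-\epsilon'\sum_x|t_x|\Bigr).$$
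Shifting $z$ by $\pm v_x$ changes $f$ by a factor of at most $e^{\epsilon'}$, so this release is $\epsilon'$-DP. Also,
$$e^{-\|z\|_2^2/2b^2}\le f(z)\le\epsilon'\int_0^\infty e^{-\epsilon't}\,e^{-\operatorname{dist}(z,t\mathcal P)^2/2b^2}\,dt.$$

The left inequality bounds the normalizing constant below by $(2\pi b^2)^{p/2}$. Multiply the right inequality by $e^{\pm z_a/b}$ and complete the square. Every point of $t\mathcal P$ has $a$-th coordinate at most $t$ in absolute value. So (7) gives
$$\mathrm E\,e^{\pm z_a/b}\le e^{1/2}\,\epsilon'\int_0^\infty e^{-\epsilon't+t/b+tR/b}\,dt\le2e^{1/2}.$$
Using $\cosh y\ge1+y^2/2$, we obtain
$$\mathrm Ez_a^2\le5b^2=\frac{640\,k'\ln(2n^{|I|})}{\epsilon^2}\le\frac{1280\ln n}\rho\cdot\frac{k'^2}{\epsilon^2}.$$

Publish each remaining cuboid with geometric noise and budget $\epsilon/(2k)$. The whole algorithm is $\epsilon$-DP. In any split of $\epsilon$, one of the $k'$ cuboids has $\epsilon_C\le\epsilon/k'$. For this cuboid, $V(\epsilon_C)\ge2k'^2/\epsilon^2-1/6\ge k'^2/\epsilon^2$. □

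**Proof of Theorem 5.** Let $\mathrm{OPT}$ be the optimum of Problem 1, as a function of the cardinalities. It is at most $V(\epsilon/k)$. It is at least $(1-\delta)/(4+4e^\epsilon)$. To see this, threshold a cell halfway between its counts on two neighbors. Chebyshev's inequality and privacy give $1-4\sigma_C^2\le4e^\epsilon\sigma_C^2+\delta$.

*A limiting recipe.* Fix the set of wide dimensions and the narrow cardinalities. Let $\lambda>0$ be the lower limit of $\mathrm{OPT}$ as all wide cardinalities tend to infinity. If no dimension is wide, let $\lambda=\mathrm{OPT}$. In that case Theorem 1 applies with arbitrarily large $n$.

Choose a sequence of cubes, with wide cardinalities tending to infinity, and private algorithms whose maximum mean squared errors tend to $\lambda$. Round their outputs to multiples of $1/s$, where $s$ is so large that
$$\left(\sqrt\lambda+\tfrac1{2s}\right)^2\le(1+\eta/2)\lambda.$$
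The rounded algorithms are $h$-bounded for a common $h$. Apply Theorem 1 with $M/N\to\infty$. We obtain $(\epsilon,\delta+o(1))$-safe recipes whose mean squared errors, in every coordinate, are at most $(1+\eta/2)\lambda+o(1)$.

All these recipes are probability measures on one space, the tuples of distributions on fixed finite-dimensional lattices. Give this space the total variation metric. The tuples whose second moments are bounded by a given constant form a compact set. By Markov's inequality the recipes are tight, and by Prokhorov's theorem a subsequence converges weakly.

The divergences in Definition 3 are bounded and, by (1), continuous functions of the tuple. Hence the limit is exactly $(\epsilon,\delta)$-safe, also when $\delta=0$. Second moments are nonnegative and lower semicontinuous. Hence the limit has mean squared error at most $(1+\eta/2)\lambda$ in every coordinate.

Safety and accuracy are expressed by finitely many expectations over the seed. The mean of an integrable random vector is a convex combination of finitely many of its values. We may therefore replace the limit by a recipe with finitely many seeds and the same expectations. By the definition of $\lambda$, this recipe is within a factor $1+\eta$ of $\mathrm{OPT}$ whenever all wide cardinalities exceed some threshold.

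*A finite list.* Let $\mathbb N\cup\{\infty\}$ be the one-point compactification of the positive integers. At each point of $(\mathbb N\cup\{\infty\})^d$, declare the infinite coordinates wide. The recipe just constructed is $(1+\eta)$-optimal at all finite points of an open neighborhood of that point. By compactness, finitely many of these neighborhoods cover the space. Their recipes form the required list. □
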